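# The Effects of Adaptation on the Likelihood Ratio Test of No Effect in Non-Linear Models with Normal Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** This work concerns the likelihood ratio test for the absence of an effect in a non-linear Gaussian model, when the second stage design is locally optimal at the first stage estimate. The non-linear parameter is unidentified under the null hypothesis, so the design stays random however large the first stage is. Hotelling's tube formula is extended to this setting: each parameter value must be measured with the design that it would select, instead of the design actually used. An asymptotically sharp version of the Davies–Naiman inequality is also proved, for arbitrary adaptation rules and any number of stages. For the Emax model, the test with the exact critical value of the realized design rejects too often. Its excess size has exact order $\sqrt{n_1/n}$ as $n_1/n\to0$, for every level below $1/2$, initial guess and parameter range. At small levels, the ratio of true to nominal size can be arbitrarily large.

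## 1 Introduction

This paper is about testing whether a treatment has any effect, after an experiment that was adapted to estimate the shape of that effect. Optimal designs for non-linear models involve the unknown parameter. A usual remedy is to estimate it from $n_1$ pilot observations and to take $n_2$ further observations at the corresponding locally optimal design.

When both stages are large and the parameter is identified, the adaptation can be ignored to first order [3]. When $n_1$ is fixed, the information matrix stays random and the maximum likelihood estimator (MLE) has a normal mixture limit. This was shown in [11] for one parameter, and by Flournoy, May and Tommasi [6] for several, with the Emax model as the example. In the one-parameter case, norming by the observed information restores a standard normal limit [13]. These results suggest analyzing the data as if the realized design had been fixed in advance.

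We ask whether this is correct for the hypothesis of no dose effect. The identifiability assumption of [6] excludes that hypothesis, because a flat curve has no shape parameter to estimate.

For fixed designs the problem is well understood. The tail of the likelihood ratio statistic is given by the volume of a tube [9, 10, 19], and it is bounded by the inequalities of Davies [2] and Naiman [16]. Dose-response versions of the test are developed in [1, 5, 7]. For adaptive trials, it is known that pooling the stages can inflate the type I error [14, 17]. The closest work, by Miller [15] and by Ma and McDermott [14], protects tests based on finitely many contrasts through conditional error functions or combinations of $p$-values. To our knowledge, no tube formula or length bound is available for adaptive designs, and the direction and size of the error under the procedure of [6] have not been determined.

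We obtain the tail of the statistic for any number of non-linear parameters, including the transition between negligible and informative pilots. We also obtain the leading error at a fixed level, and prove that in the Emax model it is always positive. Finally, we give a closed-form critical value for a stagewise version of the statistic, valid in finite samples under any adaptation rule.

Section 2 sets the notation and Section 3 describes the procedure and the test. The general results are in Section 4. Section 5 treats the Emax model, and Section 6 closes with some comments.

## 2 Background and Notation

Consider the model
$$
y=\theta_0+\theta_1\,g(x,\gamma)+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2),\tag{1}
$$
with independent errors, $x\in\mathcal X$, $\theta_0\in\mathbb R$ and $\theta_1\ge0$. The non-linear parameter $\gamma$ lies in a compact convex set $\Gamma\subset\mathbb R^d$ with non-empty interior. The function $g$ and its gradient in $\gamma$ are jointly continuous. Unless otherwise stated, $\sigma$ is known. The hypothesis is $H_0:\theta_1=0$, and $P_0,E_0$ refer to it. We write $\phi$ for the standard normal density in any dimension and $\bar\Phi$ for the univariate upper tail.

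Let $n$ observations follow a fixed design $\xi$ with points $x_1,\dots,x_M$ and positive weights $\omega_m$. Let $\bar y_m$ be the group means, $\bar y=\sum\omega_m\bar y_m$ and $\bar g_\xi(\gamma)=\sum\omega_m g(x_m,\gamma)$. Define
$$
Y_\xi=\frac{\sqrt n}{\sigma}\big(\sqrt{\omega_m}\,[\bar y_m-\bar y]\big)_m,\qquad
G_\xi(\gamma)=\big(\sqrt{\omega_m}\,[g(x_m,\gamma)-\bar g_\xi(\gamma)]\big)_m,\qquad u_\xi=\frac{G_\xi}{|G_\xi|}.
$$
These vectors are orthogonal to $(\sqrt{\omega_m})_m$ and are regarded as elements of $\mathbb R^{M-1}$. Under $H_0$, $Y_\xi$ is standard normal. Twice the log likelihood ratio is $T_+^2$, where $T=\max_\gamma\langle Y_\xi,u_\xi(\gamma)\rangle$.

Let $D$ denote differentiation in $\gamma$. The volume element of the surface $u_\xi(\Gamma)$ is
$$
J_\xi(\gamma)=\det(Du_\xi^TDu_\xi)^{1/2}=\frac{\det M(\xi;\gamma)^{1/2}}{|G_\xi(\gamma)|^{d+1}},\tag{2}
$$
where $M(\xi;\gamma)$ is the information matrix of (1) at $\theta_1=\sigma=1$. Indeed, eliminating the intercept shows that $\det M$ is the Gram determinant of $(G_\xi,DG_\xi)$. The classical tube formula states that, as $z\to\infty$,
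$$
P_0(T>z)\sim\tau(z)\int_\Gamma J_\xi(\gamma)\,d\gamma,\qquad \tau(z)=(2\pi)^{-(d+1)/2}z^{d-1}e^{-z^2/2}.\tag{3}
$$

## 3 Two-stage adaptive design and corresponding test

The first stage takes $n_1$ observations at a fixed design $\xi_1$. Its quantities are denoted $Y_1,G_1,u_1,\bar g_1$. The interim estimate is
$$
\hat t=\hat t(Y_1)\in\arg\max_{\gamma\in\Gamma}\langle Y_1,u_1(\gamma)\rangle,
$$
selected measurably as a function of $Y_1/|Y_1|$. It is an MLE of $\gamma$. If the maximum is not positive, every $\gamma$ is an MLE, and the formula specifies which one is used.

The second stage takes $n_2$ observations at a design $\xi_2(\hat t)$. In the main application $\xi_2(t)$ is locally D-optimal at $\gamma=t$, and so does not involve $\theta_0$ or $\theta_1$. Its quantities are denoted $Y_2,G_{2,t},u_{2,t},\bar g_{2,t}$.

### *3.1 Likelihood ratio and size*

Put $n=n_1+n_2$ and $w=n_1/n$. Let $Y_3$ be the first stage mean minus the second stage mean, multiplied by $\sqrt{nw(1-w)}/\sigma$. Set $Y=(Y_1,Y_2,Y_3)\in\mathbb R^N$ and
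$$
G_{w,t}=\big(\sqrt w\,G_1,\ \sqrt{1-w}\,G_{2,t},\ \sqrt{w(1-w)}\,(\bar g_1-\bar g_{2,t})\big),\qquad u_{w,t}=G_{w,t}/|G_{w,t}|.
$$
With $\beta=\sqrt n\,\theta_1/\sigma$ we have $Y=\beta G_{w,\hat t}(\gamma)+e$, where $e$ is standard normal. The first block of $G_{w,t}$ is free of $t$, so $Y$ has density
$$
\phi\big(y-\beta G_{w,\hat t(y_1)}(\gamma)\big).\tag{4}
$$
The likelihood ratio test for the whole sample rejects for large values of
$$
T=\max_{\gamma\in\Gamma}\langle Y,u_{w,\hat t}(\gamma)\rangle .
$$

Let $J_{w,t}$ be the volume element (2) of the pooled design $w\xi_1+(1-w)\xi_2(t)$, and let $V_w(t)=\int_\Gamma J_{w,t}(\gamma)\,d\gamma$. Let $z_\alpha(w,t)$ be the exact level $\alpha$ critical value when that design is fixed in advance. An analyst who treats the realized design as fixed uses a test of size
$$
\mathcal A(\alpha,w)=P_0\{T>z_\alpha(w,\hat t)\}.
$$
The sample sizes enter only through $w$. Any error in the size therefore persists when the two stages grow in proportion.

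## 4 Properties under the Null Hypothesis

For the two-stage procedure, assume the following.

**A1.** The weights of $\xi_2(t)$ do not depend on $t$, and its points are continuous in $t$.

**A2.** For $\xi=\xi_1$ and every $\xi=\xi_2(t)$, the matrix $M(\xi;\gamma)$ is non-singular on $\Gamma$ and $u_\xi$ is one-to-one.

**Theorem 1.** *Let $z\to\infty$, $w\to w_0\in[0,1)$ and $z\sqrt w\to\lambda\in[0,\infty]$. For every continuous $f$ on $\Gamma$,*
$$
E_0[f(\hat t);\,T>z]\,/\,\tau(z)\longrightarrow\mu_\lambda(f),
$$
*where*
$$
\mu_\infty(f)=\int_\Gamma f(\gamma)\,J_{w_0,\gamma}(\gamma)\,d\gamma,\tag{5}
$$
*and, for $\lambda<\infty$,*
$$
\mu_\lambda(f)=\int_\Gamma\!\int f(\hat t(y))\,J_{0,\hat t(y)}(\gamma)\;\phi\Big(y-\frac{\lambda\,G_1(\gamma)}{|G_{2,\hat t(y)}(\gamma)|}\Big)\,dy\,d\gamma .\tag{6}
$$

**Proof.** We may take $f\ge0$ and $z\geq1$. The letters $c,C$ denote positive constants, and $G$ stands for $G_{w,t}$.

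Looking at the first two blocks of $G$ shows that every $u_{w,t}$ is one-to-one and has a differential of full rank. By compactness of $[0,1]\times\Gamma$, uniformly in $(w,t)$,
$$
c\le|G|\le C,\qquad c\le J_{w,t}\le C,\qquad |u_{w,t}(\gamma')-u_{w,t}(\gamma)|\ge c|\gamma'-\gamma|.
$$
Let $v=\beta G(\gamma)$ and $v'=\beta'G(\gamma')$, with $\beta,\beta'>0$. We have $|v|\,|u_{w,t}(\gamma')-u_{w,t}(\gamma)|\le2|v'-v|$ and $|\beta'-\beta|\,|G(\gamma')|\le|v'-v|+C\beta|\gamma'-\gamma|$. Hence
$$
|\beta'G(\gamma')-\beta G(\gamma)|\ge c\big(|\beta'-\beta|+\beta|\gamma'-\gamma|\big).\tag{7}
$$

*Step 1: change of measure.* We divide by an integrated likelihood ratio, as is done for scan statistics in [18]. Let $B$ be the integral over $\beta>0$ and $\gamma\in\Gamma$ of the ratio of (4) to $\phi(y)$. Put $W=e^{T^2/2}/(z^dB)$. Let $\chi\ge0$ be continuous with compact support in $(0,\infty)$. Tonelli's theorem, with $\beta=zb$, gives
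$$
z^{-d-1}E_0\big[f(\hat t)\chi(T/z)e^{T^2/2}\big]=\int_\Gamma\!\int_0^\infty E_{zb,\gamma}\big[f(\hat t)\chi(T/z)\,W\big]\,db\,d\gamma .\tag{8}
$$
For $T>0$, the minimum of $|Y-\beta'G(\gamma')|^2$ is $\rho^2=|Y|^2-T^2$. Therefore
$$
W^{-1}=z^d\int_\Gamma\!\int_0^\infty\exp\big\{\tfrac12\rho^2-\tfrac12|Y-\beta'G(\gamma')|^2\big\}\,d\beta'd\gamma'.\tag{9}
$$

*Step 2: domination.* Write $Y=zb\,G(\gamma)+e$. Then $\rho\le|e|$ and $\big|T-zb|G(\gamma)|\big|\le|e|$. If $\chi(T/z)\ne0$, it follows that $b\le C(1+|e|)$, and the minimizer $(\hat\beta,\hat\gamma)$ has $\hat\beta\le Cz$.

Restrict (9) to $\hat\beta\le\beta'\le\hat\beta+1$ and $|\gamma'-\hat\gamma|\le1/z$. By convexity of $\Gamma$ this region has volume at least $cz^{-d}$, and on it $|Y-\beta'G(\gamma')|\le\rho+C$. Hence, whatever the value of $\hat t$,
$$
f(\hat t)\chi(T/z)W\le C\exp(C|e|)\,\mathbf 1\{b\le C(1+|e|)\}.
$$
This bound is integrable in (8).

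*Step 3: the limit of (8).* Fix $b$, $e$ and an interior point $\gamma$. In (9), substitute $\beta'=zb+h_0$ and $\gamma'=\gamma+h/(zb)$. Locally uniformly in $(h_0,h)$, and uniformly in $(w,t)$,
$$
Y-\beta'G(\gamma')=e-h_0G(\gamma)-DG(\gamma)h+o(1).
$$
By (7), the minimizing $(h_0,h)$ stays bounded and the integrand has a Gaussian majorant. So $\rho$ differs by $o(1)$ from the distance between $e$ and the span of $(G,DG)$. Gaussian integration and (2) now give, uniformly in $(w,t)$,
$$
(2\pi)^{(d+1)/2}\,W=b^d|G(\gamma)|^{d+1}J_{w,t}(\gamma)+o(1),\qquad T/z=b|G(\gamma)|+o(1).
$$

Under $P_{zb,\gamma}$ we have $Y_1=zb\sqrt w\,G_1(\gamma)+e_1$. If $\lambda=\infty$, then $\hat t\to\gamma$ by A2. If $\lambda<\infty$, then $w_0=0$ and the law of $Y_1$ converges in total variation to the law with density $\phi(y-\lambda bG_1(\gamma))$. In both cases, pass to the limit using Step 2 and substitute $r=b|G|$, holding $\gamma$ and $y$ fixed. Then $(2\pi)^{(d+1)/2}$ times (8) converges to
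$$
\int_0^\infty\chi(r)\,r^d\mu_{\lambda r}(f)\,dr .\tag{10}
$$

*Step 4: from (10) to the tail.* Write $T=|Y|R$. Both $R\le1$ and $\hat t$ depend only on the direction of $Y$, so under $H_0$ they are independent of $|Y|$. On $s>0$, the measure $E_0[f(\hat t);T\in ds]$ thus has density
$$
p(s)=c_N\,s^{N-1}E_0\big[f(\hat t)R^{-N}e^{-s^2/(2R^2)};\,R>0\big].
$$
Put $H_z(r)=(2\pi)^{(d+1)/2}z^{-d}e^{z^2r^2/2}p(zr)$. Since $R\le1$, the function $r^{1-N}H_z(r)$ is non-increasing. Step 3 says that $\int\chi H_z\,dr$ converges to (10) for every $\chi$.

Monotone functions that converge vaguely to a continuous function converge locally uniformly. Hence $H_z(r)\to r^d\mu_{\lambda r}(f)$ locally uniformly. Also $H_z(r)\le r^{N-1}H_z(1)$ for $r\ge1$. Consequently
$$
\int_z^\infty p(s)\,ds=\frac{z^d}{(2\pi)^{(d+1)/2}}\int_z^\infty e^{-s^2/2}H_z(s/z)\,ds=\tau(z)\,[\mu_\lambda(f)+o(1)].\qquad\blacksquare
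$$

**Corollary 1.** *Let $\alpha\to0$, $w\to w_0\in[0,1)$ and $2w\log(1/\alpha)\to\lambda^2$. Then $\mathcal A(\alpha,w)/\alpha\to\mu_\lambda(1/V_{w_0})$. This limit is $1$ if $\lambda=0$. If $\lambda=\infty$, in particular if $w$ is fixed, it is*
$$
\kappa(w_0)=\int_\Gamma\frac{J_{w_0,\gamma}(\gamma)}{V_{w_0}(\gamma)}\,d\gamma .\tag{11}
$$

**Proof.** The proof of Theorem 1 also applies when $\hat t$ is replaced by a convergent deterministic sequence. By compactness, (3) therefore holds uniformly over the fixed pooled designs.

Define $z\to\infty$ by $\tau(z)=\alpha$. Then $z^2\sim2\log(1/\alpha)$ and $\tau(\sqrt{z^2+c})\sim e^{-c/2}\alpha$ for each real $c$. It follows that
$$
z_\alpha(w,t)^2=z^2+2\log V_{w_0}(t)+o(1)
$$
uniformly in $t$.

Given $\epsilon>0$, take a finite continuous partition of unity $(f_j)$ on $\Gamma$ such that $2\log V_{w_0}$ is within $\epsilon$ of a constant $c_j$ on the support of $f_j$. Eventually $\mathcal A(\alpha,w)$ lies between the two sums
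$$
\sum_jE_0\Big[f_j(\hat t);\,T>\sqrt{z^2+c_j\pm2\epsilon}\Big].
$$
Apply Theorem 1 and let $\epsilon\to0$. For $\lambda=0$, integrating (6) first over $\gamma$ gives the value $1$. $\blacksquare$

**Remark.** In (3), one design measures the whole of $\Gamma$. In (5), each $\gamma$ is measured with the design that it would select. A locally D-optimal second stage maximizes its own information determinant, the numerator in (2), at that very $\gamma$. The resulting volume can be much larger than the volume of any design the procedure can produce. In the intermediate case (6), the constant is a weighted integral of the root determinant of the random information matrix of [6].

We next keep the level fixed. Let $T_{2,t}$ and $\hat\gamma_{2,t}$ be the maximum and the maximizer of $\langle Y_2,u_{2,t}(\gamma)\rangle$. The maximizer is almost surely unique, because a support function is differentiable almost everywhere and $u_{2,t}$ is one-to-one. Write $R_t=T_{2,t}/|Y_2|$, and let $p_2$ be the null density of $|Y_2|$. For $z>0$, the joint null law of $(T_{2,t},\hat\gamma_{2,t})$ is $\nu_{t,z}(d\gamma)\,dz$, where
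$$
\nu_{t,z}(\cdot)=E_0\big[R_t^{-1}p_2(z/R_t);\ R_t>0,\ \hat\gamma_{2,t}\in\cdot\,\big].
$$

**Theorem 2.** *Fix $0<\alpha<1/2$ and let $\nu_t=\nu_{t,z_\alpha(0,t)}$. As $w\to0$, in particular as $n_2\to\infty$ with $n_1$ fixed,*
$$
\mathcal A(\alpha,w)=\alpha+K\sqrt w+o(\sqrt w),
$$
*where*
$$
K=E_0\langle Y_1,m(\hat t)\rangle,\qquad m(t)=\int_\Gamma\frac{G_1(\gamma)}{|G_{2,t}(\gamma)|}\,\nu_t(d\gamma).
$$

**Proof.** All critical values lie between the upper $\alpha$ quantiles of the standard normal and $\chi_N$ laws. We may therefore keep $z$ in a compact subset of $(0,\infty)$.

For a fixed design index $t$, let $F_w(z,t,y)=P_0(T>z\mid Y_1=y)$ and $F_0(z,t)=P_0(T_{2,t}>z)$. From the form of $G_{w,t}$, the event $T>z$ occurs exactly when, for some $\gamma$,
$$
\langle Y_2,u_{2,t}(\gamma)\rangle>z-\sqrt w\,h(\gamma)+O\big(w(1+|y|)\big),\qquad
h=\frac{\langle y,G_1\rangle+Y_3(\bar g_1-\bar g_{2,t})}{|G_{2,t}|}.
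$$
The remainder is uniform and does not involve $Y_2$.

Condition on $Y_3$ and on the direction of $Y_2$. For small $w$ the right side is positive, so the event is empty if $R_t\le0$. If $R_t>0$, uniqueness of the maximizer shows that the event is
$$
|Y_2|>\big[z-\sqrt w\,h(\hat\gamma_{2,t})+o(\sqrt w)\big]/R_t .
$$
Its conditional probability therefore differs from that of $T_{2,t}>z$ by $\sqrt w\,h(\hat\gamma_{2,t})R_t^{-1}p_2(z/R_t)+o(\sqrt w)$.

This difference is bounded in absolute value by $C\sqrt w(1+|y|+|Y_3|)$. Indeed, the event lies between the two events $T_{2,t}>z\pm C\sqrt w(1+|y|+|Y_3|)$, and the conditional density of $T_{2,t}$ at $s>0$ is at most $s^{-1}\sup_x xp_2(x)$.

Since $Y_3$ is centered and independent of $Y_2$, dominated convergence gives, whenever $z_w\to z_\alpha(0,t)$,
$$
F_w(z_w,t,y)-F_0(z_w,t)=\sqrt w\,\langle y,m(t)\rangle+o(\sqrt w).\tag{12}
$$
Moreover $|F_w-F_0|\le C\sqrt w(1+|y|)$ uniformly in $z$ and $t$.

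This bound and the strict monotonicity of $F_0$ show that $z_w=z_\alpha(w,t)$ converges to $z_\alpha(0,t)$. Integrating (12) against $\phi(y)$ yields $\alpha-F_0(z_w,t)=o(\sqrt w)$. Hence
$$
w^{-1/2}\big[F_w(z_\alpha(w,t),t,y)-\alpha\big]\longrightarrow\langle y,m(t)\rangle,
$$
with the bound $C(1+|y|)$ for all $t$. Put $t=\hat t(y)$ and integrate against $\phi(y)$. $\blacksquare$

The last general result holds in finite samples and needs no prescribed adaptation rule. Let $d=1$ and $\Gamma=[\gamma_-,\gamma_+]$. Consider $I$ stages, where the design $\xi_i$ of stage $i$ may depend in any way on earlier data, subject to $G_{\xi_i}\ne0$ on $\Gamma$. As in the inverse normal method [12], fix weights $c_i>0$ with $\sum c_i^2=1$. With $Y_{\xi_i}$ computed from stage $i$ alone, define
$$
S(\gamma)=\sum_{i=1}^Ic_i\,\langle Y_{\xi_i},u_{\xi_i}(\gamma)\rangle .
$$
Under $H_0$ each $S(\gamma)$ is standard normal. The process $S$ need not be Gaussian, however, so the inequalities of [2, 16] do not apply.

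**Theorem 3.** *Suppose that $J_{\xi_i}(\gamma)\le\bar J_i(\gamma)$ always holds, for non-random continuous functions $\bar J_i$. Then, for every $z$,*
$$
P_0\Big(\max_\gamma S(\gamma)>z\Big)\le\bar\Phi(z)+\frac{\ell}{2\pi}e^{-z^2/2},\qquad
\ell=\int_\Gamma\Big(\sum_ic_i^2\bar J_i(\gamma)^2\Big)^{1/2}d\gamma .\tag{13}
$$
*For the procedure of Section 3, if one can take $\bar J_1=J_{\xi_1}$ and $\bar J_2(\gamma)=J_{\xi_2(\gamma)}(\gamma)$, then the ratio of the two sides tends to $1$ as $z\to\infty$.*

**Proof.** Let $F$ be smooth and non-decreasing, equal to $0$ below $z-\epsilon$ and to $1$ above $z$. Then
$$
\mathbf 1\{\max S>z\}\le F(S(\gamma_-))+\int_\Gamma F'(S(\gamma))\,S'(\gamma)_+\,d\gamma .\tag{14}
$$

Fix $\gamma$, and let $\mathcal F_{i-1}$ contain everything known before the responses of stage $i$, including $\xi_i$. Since $u_{\xi_i}'$ is orthogonal to $u_{\xi_i}$, we can write
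$$
S=\sum c_iA_i,\qquad S'=\sum c_iJ_iB_i .
$$
Here $J_i=J_{\xi_i}(\gamma)$ is $\mathcal F_{i-1}$-measurable, and $(A_i,B_i)$ is a standard normal pair independent of $\mathcal F_{i-1}$. If $J_i=0$, take $B_i$ to be an auxiliary normal variable.

Replace $J_i$ by $\bar J_i$ successively for $i=I,I-1,\dots,1$. This is a discrete form of the convex comparison in [8]. At step $i$, condition on $\mathcal F_{i-1}$, on $A_i$ and on the pairs $(A_j,B_j)$ with $j>i$. This fixes $S$, $J_i$ and all other terms of the current sum, while $B_i$ remains standard normal. For any constant $a$, the function $x\mapsto E(a+xB_i)_+$ is convex and even, hence non-decreasing for $x\ge0$. So no replacement decreases $E_0[F'(S)S'_+]$.

The final sum $\sum c_i\bar J_iB_i$ is normal and independent of $S$. Thus
$$
E_0[F'(S)S'_+]\le\Big(\frac1{2\pi}\sum c_i^2\bar J_i^2\Big)^{1/2}\int F'(x)\phi(x)\,dx .
$$
Taking expectations in (14) and letting $\epsilon\to0$ proves (13).

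For the last assertion, repeat the proof of Theorem 1 with $Y=(Y_1,Y_2)$ and $G=(c_1u_1,c_2u_{2,t})$, using (4) to define the auxiliary measures. The first block of $G$ is free of $t$, inequality (7) holds, and $\hat t\to\gamma$ in Step 3. The volume element at $t=\gamma$ is the integrand of $\ell$. Hence $P_0(\max S>z)\sim\ell\,e^{-z^2/2}/(2\pi)$. $\blacksquare$

**Remark.** Suppose that $\sigma$ is unknown, the group sizes are fixed, and adaptation uses only group means. The pooled within-group variance, with $\nu\geq1$ degrees of freedom, is then independent of $S$. Conditioning on it in (13) gives, for the studentized statistic, the bound $P(t_\nu>z)+\frac{\ell}{2\pi}(1+z^2/\nu)^{-\nu/2}$.

## 5 Example: testing for a dose effect

### *5.1 Geometry of the locally D-optimal designs for the Emax model*

The Emax mean function is $\theta_0+\theta_1x/(x+\theta_2)$ on $[a,b]$, where $0\le a<b$ and $\theta_2$ ranges over a non-degenerate compact interval in $(0,\infty)$. Introduce the coordinates
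$$
\gamma=\log\frac{a+\theta_2}{b+\theta_2},\qquad t(x)=\log\frac{x-a}{b-x},
$$
and write $\Gamma=[\gamma_-,\gamma_+]$ and $L=\gamma_+-\gamma_-$. After redefining the linear parameters, the model is (1) with
$$
g(x,\gamma)=\tanh\frac{t(x)-\gamma}{2},\qquad g(a,\gamma)=-1,\quad g(b,\gamma)=1 .
$$

Let $\xi(t)$ put weight $1/3$ on each of $a$, $b$ and the dose with $t(x)=t$. By [4], this is the locally D-optimal design at $\gamma=t$. The procedure of [6] uses $\xi_1=\xi(t_0)$ for a guess $t_0$, and $\xi_2(t)=\xi(t)$.

In the basis $(-1,0,1)/\sqrt2$, $(1,-2,1)/\sqrt6$,
$$
G_{\xi(t)}(\gamma)=\sqrt{2/3}\,\big(1,\tan\psi(\gamma-t)\big),\qquad
\psi(v)=\arctan\frac{\tanh(v/2)}{\sqrt3}.
$$
Hence $u_{\xi(t)}$ traces an arc of the unit circle, with speed
$$
J_{\xi(t)}(\gamma)=\psi'(\gamma-t),\qquad\psi'(v)=\frac{\sqrt3}{2(2\cosh v+1)}\le\psi'(0)=\frac1{\sqrt{12}}.\tag{15}
$$
The function $\psi$ is odd, increasing, concave on $[0,\infty)$ and bounded by $\pi/6$. Assumptions A1 and A2 hold.

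### *5.2 The size of the test*

**Proposition 1.** *In the Emax model, $K>0$ for every $\alpha\in(0,1/2)$, every range $\Gamma$ and every guess $t_0$. Thus, for every fixed $n_1$, the size exceeds $\alpha$ for all large $n_2$, by an amount of exact order $\sqrt{n_1/n}$.*

**Proof.** *Step 1: the measure $\nu_t$.* For $t\in\Gamma$ put
$$
p=\psi(\gamma_+-t),\qquad q=\psi(t-\gamma_-),\qquad V=p+q,\qquad U=\psi(L)<\pi/6 .
$$
Monotonicity and concavity give $p,q\le U\le V$, with $V=U$ at $t=\gamma_\pm$.

The second stage arc has length $V$. Put $v=V/\sqrt{2\pi}$. Splitting the plane according to whether the maximizer is interior or an endpoint shows that $z=z_\alpha(0,t)$ solves $\bar\Phi(z)+v\phi(z)=\alpha$. It also shows that $\nu_t$ has an atom of mass $A/2$ at each endpoint and the density $B\psi'(\gamma-t)/V$ in between, where
$$
A=\phi(z),\qquad B=vz\phi(z).
$$
Implicit differentiation gives
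$$
\frac{dz}{dv}=\frac1{1+vz}>0,\qquad\frac{d(A+B)}{dv}=\frac{vA}{1+vz}>0 .
$$
Also $vA=\alpha-\bar\Phi(z)$ increases with $v$. Let $A_0,B_0$ be the values at $V=U$, and put $\epsilon=A_0-A$. These three monotonicities give
$$
0\le\epsilon\le A_0(1-U/V),\qquad B\ge B_0+\epsilon .\tag{16}
$$

Let $r=\tan p\tan q\le1/3$. The addition formulas for $\tanh$ and $\tan$ give
$$
\tan p+\tan q=(1+3r)\tan U=(1-r)\tan V .
$$
Since $U/V\ge\tan U/\tan V$ and $4r\le(\tan p+\tan q)^2$,
$$
1-\frac UV\le\frac{4r}{1+3r}\le(1+3r)\tan^2U\le2\tan^2U .
$$
With $\delta=A_0(1-\cos U)/2>0$, we obtain
$$
\epsilon\cos U\le4\delta(1+\sec U)<9\delta .\tag{17}
$$

*Step 2: the vector $m(t)$.* Put $k(\gamma)=\tan\psi(\gamma-t_0)$ and $k_\pm=k(\gamma_\pm)$. Then $G_1/|G_{2,t}|=\cos\psi(\gamma-t)\,(1,k(\gamma))$, so
$$
m(t)=\tfrac12A\big[\cos p\,(1,k_+)+\cos q\,(1,k_-)\big]+Q\,(1,k^*(t)),\qquad Q=B\,\frac{\sin p+\sin q}{p+q}.\tag{18}
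$$
Here $k^*(t)\in[k_-,k_+]$ is the mean of $k$ under the density on $\Gamma$ proportional to $(\psi'\cos\psi)(\gamma-t)$.

Let $Q_0=B_0(\sin U)/U$ be the value of $Q$ at $t=\gamma_\pm$. The ratio in (18) is at least $(\sin U)/U\ge\cos U$. So (16) gives
$$
Q\ge Q_0+\epsilon\cos U.\tag{19}
$$

As a function of $x$, $(\psi'\cos\psi)(x)$ is proportional to $(c+1)^{1/2}(c+\frac12)^{-3/2}$, where $c=\cosh x$. The second derivative of its logarithm is
$$
\frac1{2(c+1)}-\frac{3(c+2)}{4(c+\frac12)^2}<0 .
$$
Its translates therefore have monotone likelihood ratio, and $k^*$ is non-decreasing.

Put $\Delta=k_+-k_->0$ and $\Delta^*=k^*(\gamma_+)-k^*(\gamma_-)\ge0$. Let $\bar k$, $\bar k^*$ and $\bar m$ be the averages of $k$, $k^*$ and $m$ over the two endpoints. From (18),
$$
m(\gamma_+)-m(\gamma_-)=(0,\ \delta\Delta+Q_0\Delta^*),\qquad
\bar m=(A_0\cos U+\delta)(1,\bar k)+Q_0(1,\bar k^*).\tag{20}
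$$

*Step 3: integration over the pilot.* Let $\vartheta_\pm=\psi(\gamma_\pm-t_0)\in(-\pi/6,\pi/6)$, with midpoint $\vartheta_0$. The polar angle $\vartheta$ of $Y_1$ is uniform on $(\vartheta_0-\pi,\vartheta_0+\pi)$. It is independent of $|Y_1|$, whose mean is $\sqrt{\pi/2}$. The estimate $\hat t$ equals $\gamma_-$ below $\vartheta_-$, equals $\gamma_+$ above $\vartheta_+$, and increases in between. Since $E_0Y_1=0$,
$$
2\sqrt{2\pi}\,K=\int_{\vartheta_0-\pi}^{\vartheta_0+\pi}\big\langle m(\hat t)-\bar m,\ (\cos\vartheta,\sin\vartheta)\big\rangle\,d\vartheta .\tag{21}
$$
By (20), the part outside $[\vartheta_-,\vartheta_+]$ equals
$$
\tfrac12(\cos\vartheta_-+\cos\vartheta_++2\cos\vartheta_0)(\delta\Delta+Q_0\Delta^*)\ \ge\ \sqrt3\,(\delta\Delta+Q_0\Delta^*).
$$

Inside that interval, $\cos\vartheta+k\sin\vartheta>0$ for all $k\in[k_-,k_+]$. Using $\cos p,\cos q\ge\cos U$ and (18)–(20), the integrand is at least
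$$
-\delta(\cos\vartheta+\bar k\sin\vartheta)+Q_0(k^*-\bar k^*)\sin\vartheta+\epsilon\cos U\,(k^*-\bar k)\sin\vartheta .
$$
We bound the integrals of these three terms, noting that $\int_0^{\pi/6}\sin\vartheta\,d\vartheta<1/7$.

1. The integral of $\cos\vartheta+k_\pm\sin\vartheta$ over $[\vartheta_-,\vartheta_+]$ is $\Delta\cos\vartheta_\mp\le\Delta$. The first term therefore contributes at least $-\delta\Delta$.
2. Since $|k^*-\bar k^*|\le\Delta^*/2$, the second contributes at least $-Q_0\Delta^*/7$.
3. Since $k^*(\hat t)$ is non-decreasing in $\vartheta$, the third term can be negative on only one side of $\vartheta=0$. By (17) and $|k^*-\bar k|\le\Delta/2$, it contributes at least $-9\delta\Delta/14$.

Adding these bounds,
$$
2\sqrt{2\pi}\,K\ge\Big(\sqrt3-\frac{23}{14}\Big)\delta\Delta+\Big(\sqrt3-\frac17\Big)Q_0\Delta^*>0.\qquad\blacksquare
$$

**Proposition 2.** *In the Emax model, the inflation factor (11) satisfies*
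$$
\kappa(0)=\frac1{\sqrt{12}}\int_0^L\frac{dv}{\psi(v)+\psi(L-v)}>\max\Big\{1,\frac{\sqrt3\,L}{2\pi}\Big\}.
$$
*For every $w\in(0,1)$ and every guess,*
$$
\kappa(w)\ge\frac{L\sqrt{1-w}}{\sqrt2\,(2+w)\big[\sqrt{w(3-w)}+\sqrt{(1-w)(2+w)}\,\big]}.
$$
*In particular, for a placebo-controlled design ($a=0$) and any fixed $w$, the factor tends to infinity as the lower bound on $\theta_2$ tends to $0$.*

**Proof.** The first statement follows from (15) and the bounds $\psi(v)<v/\sqrt{12}$ and $\psi(v)<\pi/6$ for $v>0$.

For the second, note that $\partial_\gamma g=-(1-g^2)/2$. When $t=\gamma$, the pooled design has masses $1/3$, $(1-w)/3$, $1/3$ at $g=-1,0,1$, besides the mass $w/3$ at the middle pilot dose. Dropping that last mass gives $\det M\ge(1-w)/27$. Also $|G|^2$, the variance of $g$ under the design, is at most $(2+w)/3$. By (2),
$$
J_{w,\gamma}(\gamma)\ge\frac{\sqrt{1-w}}{\sqrt3\,(2+w)}.
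$$

For arbitrary $t$, the two extreme doses ensure that $|G|^2\ge2/3$, and $J_{w,t}\le|G'|/|G|$. Let $g_1,g_2$ be the values of $g$ at the two middle doses, whose masses are $\pi_1=w/3$ and $\pi_2=(1-w)/3$. The triangle inequality for standard deviations gives $|G'|\le\sum_i\sqrt{\pi_i(1-\pi_i)}\,|\partial_\gamma g_i|$. Each $g_i$ is monotone in $\gamma$ with total variation at most $2$. Hence
$$
V_w(t)\le\sqrt{2/3}\,\big[\sqrt{w(3-w)}+\sqrt{(1-w)(2+w)}\,\big].
$$
Substituting both bounds in (11) completes the proof. $\blacksquare$

As an illustration, take the dose range $[0,150]$ with the settings $\theta_2\in[0.015,1500]$, $n_1=27$ and $n_2=270$ of [6]. Then $L\approx9.115$, and Proposition 2 gives $\kappa(1/11)>1.5$. For the same ranges, $\kappa(0)>2.5$. These figures concern the limit $\alpha\to0$ and should not be read as the inflation at conventional levels.

### *5.3 A critical value for all adaptation rules*

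**Proposition 3.** *Suppose that each of $I$ stages uses a design $\xi(t_i)$ whose middle dose is chosen from the earlier data in any way. Then*
$$
P_0\Big(\max_\gamma S(\gamma)>z\Big)\le\bar\Phi(z)+\frac{L}{4\sqrt3\,\pi}\,e^{-z^2/2}.
$$
*No smaller coefficient of $e^{-z^2/2}$ is valid for all rules, weights and $z$. For two stages with a given pilot design and given weights, the locally D-optimal rule maximizes the left side asymptotically as $z\to\infty$, among all rules for choosing the second middle dose.*

**Proof.** By (15), Theorem 3 applies with $\bar J_i=1/\sqrt{12}$, which gives the inequality.

For two stages with pilot $\xi(t_0)$, it applies to every rule with
$$
\ell=\int_\Gamma\big[c_1^2\psi'(\gamma-t_0)^2+c_2^2/12\big]^{1/2}d\gamma .
$$
Since $J_{\xi(\gamma)}(\gamma)=1/\sqrt{12}$, the second part of Theorem 3 shows that the locally D-optimal rule attains this bound asymptotically. Finally, $\ell\to L/\sqrt{12}$ as $c_1\to0$, so the coefficient cannot be reduced. $\blacksquare$

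In the illustration above, rejecting when $\max S>2.50$ has size below $0.025$ for any fixed number of stages and any choice of middle doses. For a single fixed design $\xi(t)$, the exact critical value is at most $2.26$.

## 6 Conclusions

For the hypothesis of no effect, large samples in both stages do not remove the effect of adaptation. The null distribution depends on the pilot fraction $w$, and its tail is governed by the adaptive volume (5). The fixed-design critical value does become correct in the regime of [6], where $n_1$ is fixed and $n_2\to\infty$. In the Emax model the size then converges from above, at the rate $\sqrt{n_1/n}$.

When the adaptation rule is specified in advance, the null law of $T$ is parameter-free and can be obtained by simulating both stages. Otherwise, Theorem 3 provides a valid test. For Emax designs of the form $\xi(t)$, the rule that is optimal for estimation is asymptotically the least favorable one for that test.

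The results concern the one-sided alternative, and Theorems 1 and 2 assume a known variance. We have not determined whether $\mathcal A(\alpha,w)>\alpha$ in the Emax model for every pair $(\alpha,w)$ with $\alpha<1/2$. Propositions 1 and 2 establish it for small $w$, and for every $w$ when the range is wide and the level is small.
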